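# Nonparametric Regression on Replicated Random Designs with Unrecorded Locations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Hölder function of smoothness $\alpha$, vanishing outside $[0,1]$, is observed in Gaussian noise of known variance along $m$ independent traces. Each trace is sampled at the arrival times of its own renewal process of rate $n$, and the ordered responses are recorded without their locations. The interarrival law is known and has a bounded density and an exponential moment. The minimax mean integrated squared error is found up to constants for every $\alpha>0$ and all $m$ with $\log m=O(n/\log^2 n)$. For $\alpha>1/2$, the classical rate for $mn$ observations holds until $m$ is of order $n^{\alpha-1/2}$, or $n^{\alpha-1/2}(\log n)^{\alpha+1/2}$ if $\alpha<1$. After a short transition the rate becomes $(n\log m)^{-\alpha}$, and no method of aligning the traces improves on it. An adaptive block thresholded estimator is optimal outside a narrow range of $m$, which arises only for $1/2<\alpha\le1$. In that range an estimator based on principal components, tuned to $\alpha$, is optimal. The same rates hold for uniform designs observed through their ranks.

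MSC2020: Primary 62G08; secondary 62C20, 60K05.

Key words and phrases. Block thresholding, renewal process, unknown sample points, minimax rate, curve registration, Hölder class

## 1 Introduction

Consider $m$ independent records, or traces, of one signal:

$$y_{jk}=f(S_{jk})+\sigma\varepsilon_{jk},\qquad k=1,\dots,N_j,\quad j=1,\dots,m. \tag{1}$$

Here $S_{j1}<\dots<S_{jN_j}$ are the arrival times in $[0,1]$ of a renewal process of rate $n$, the $\varepsilon_{jk}$ are independent standard normal variables, and $\sigma>0$ is known. The responses are kept in order, but the $S_{jk}$ are not recorded.

For a single trace, the missing locations often cost nothing. Cai and Brown (1999) sorted the data from a uniform design and thresholded them as though they were equispaced. Chicken (2003) removed the logarithm from their rate by block thresholding and covered Poisson sampling. Chicken (n.d.) extended this to renewal processes with finite variance. For Hölder smoothness $\alpha\ge1/2$, his estimator uses only the order of the responses and still attains the rate $n^{-2\alpha/(2\alpha+1)}$. That paper gives sufficient conditions and leaves their necessity open. Kumar (2015) obtained the rate $1/n$ for bandlimited signals sampled by a sensor that does not know its position.

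These results rest on the fact that the $k$th point lies within about $n^{-1/2}$ of $k/n$. Replication reduces the noise but leaves this displacement unchanged. When the locations are recorded, traces can be pooled, as in Cai and Yuan (2011). When they are not, one may average the traces and correct for the blur, or try to recover each trace's clock from its responses and align them. The question is how far any such method can go.

This paper answers that question under the assumptions of Section 2: a known interarrival law with a bounded density and an exponential moment, a Hölder function vanishing outside $[0,1]$, and $\log m=O(n/\log^2n)$. Put $\mu=mn^{1/2-\alpha}$. The minimax risk is shown to be of exact order

$$\rho(m,n)=(mn)^{-2\alpha/(2\alpha+1)}+(n\ell)^{-\alpha},\qquad 
\ell=\begin{cases}\log(em), & \alpha<1,\\ \min\{1+\mu^{1/4},\ \log(em)\}, & \alpha=1,\\ \log(e+\mu), & \alpha>1.\end{cases} \tag{2}$$

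The first term is the classical rate for $mn$ observations at known, evenly spread points. The second is the price of losing the locations. It shows that polynomially many traces can improve on $n^{-\alpha}$ by no more than a power of $\log n$.

The closest minimax results concern curves that differ by a rigid random shift. Bigot and Gadat (2010) showed that deconvolution is then nearly minimax when the shift density has polynomially decaying Fourier coefficients, and Bigot and Gendre (2013) studied alignment in a related model. In (1) the distortion is a random walk whose size is tied to the sampling rate, and the length of a trace carries information about it. The logarithm in (2) is akin to the one in Gaussian deconvolution (Fan (1991)). There, however, the blur is part of the model, while here it must be shown that no use of the individual traces can remove it.

Several ideas come from other problems.

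- Thresholding after Fourier inversion is the method of Johnstone et al. (2004). The generating function of an averaged trace was used for deletion channels by De et al. (2019) and Nazarov and Peres (2017).
- Rivkin et al. (2025) showed that an oscillating bump and its reflection are hard to distinguish from deletion traces of a string of probabilities. The two-point bound below uses such a pair. The Bernoulli variables in its proof are extracted as in Mineka (1973).
- Spectral estimators and moment expansions of divergences appear in multireference alignment; see Abbe et al. (2019) and Bandeira et al. (2020).

Section 2 describes the designs and function spaces. The estimators and theorems are given in Section 3, and the proofs in Section 4.

## 2 Designs and function spaces

Let $\xi$ be a positive random variable with a bounded density $p$, with $\mathbb E\xi=1$, and with $\mathbb Ee^{\gamma\xi}<\infty$ for some $\gamma>0$. Its law is known. Exponential and uniform $(0,2)$ variables are examples. For independent copies $\xi_{jk}$, also independent of the noise, set

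$$S_{j0}=0,\qquad S_{jk}=(\xi_{j1}+\dots+\xi_{jk})/n,\qquad N_j=\max\{k:S_{jk}\le1\}.$$

The data are the $m$ sequences in (1), including their lengths. The subscript $j$ is dropped when one trace is discussed. The following standard bounds will be used:

$$\mathbb E(nS_k-k)^4\le Ck^2,\qquad \mathbb P(|nS_k-k|>\epsilon k)\le2e^{-c_\epsilon k}\quad(\epsilon>0). \tag{3}$$

Throughout, $i=\sqrt{-1}$, and for an arbitrary fixed $B>0$,

$$1\le m\le\exp(Bn/\log^2n). \tag{4}$$

Let $s$ be the largest integer less than $\alpha$. The class $\Lambda_0^\alpha(M)$ consists of the functions on $\mathbb R$ that vanish outside $[0,1]$ and satisfy

$$|f^{(s)}(x)-f^{(s)}(y)|\le M|x-y|^{\alpha-s}\qquad\text{for all real }x,y.$$

Write $F(\omega)=\int f(x)e^{-i\omega x}dx$, and let $f_K$ be the part of $f$ with frequencies $|\omega|\le K$. For $f\in\Lambda_0^\alpha(M)$,

$$|f(x)|\le C|x|^\alpha,\qquad |f(x)-f(y)|\le C|x-y|^{\alpha\wedge1},\qquad \|f-f_K\|^2\le CK^{-2\alpha}. \tag{5}$$

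The norm $\|\cdot\|$ is that of $L^2(\mathbb R)$, and $|\cdot|$ is the Euclidean norm on vectors. The minimax risk is

$$R(m,n)=\inf_{\hat f}\ \sup_{f\in\Lambda_0^\alpha(M)}\mathbb E\|\hat f-f\|^2 .$$

Constants $c,C>0$ may depend on $\alpha,M,\sigma,B$, the law of $\xi$, and the number $r$ introduced below. All statements are for sufficiently large $n$, uniformly in $m$.

## 3 The estimators

Extend each trace to length $2n$ by appending simulated $N(0,\sigma^2)$ variables, or truncate it if it is longer. Since $f$ vanishes to the right of 1, equation (1) then holds for all $k\le2n$. By Jensen's inequality this randomization can be averaged out without increasing the risk. Let $\bar y\in\mathbb R^{2n}$ be the average of the extended traces.

Let $\varphi(t)=\mathbb Ee^{it\xi}$, and write $\varphi(t)=e^{i\vartheta(t)}$ near zero, with $\vartheta(0)=0$. For $y\in\mathbb R^{2n}$, define $T_Ky$ to be the real function whose Fourier transform is

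$$\frac{\vartheta'(\omega/n)}{n}\sum_{k=1}^{2n}y_k\,e^{-ik\vartheta(\omega/n)}\quad\text{for }|\omega|\le K, \tag{6}$$

and zero elsewhere. Equispaced sampling would give $\vartheta(t)=t$ and the usual discrete Fourier transform. For a random design $\vartheta$ is complex, and its imaginary part undoes the blur. Lemma 2 below gives constants $C_1,D\ge1$, depending only on the law of $\xi$, that control the resulting amplification of noise.

**The block thresholded estimator.** Fix $r\ge1$, an upper bound on the smoothness, and put

$$K_*^2=\frac{n\log(em)}{(2r+1)D}.$$

The blocks are the frequency bands $\{|\omega|\le1\}$ for $l=0$ and $\{2^{l-1}<|\omega|\le2^l\}$ for $l\ge1$, with $2^l\le K_*$. Each block with $l\ge1$ is a resolution level of the Shannon wavelet. Let $Y_l$ be the component of $T_{K_*}\bar y$ in block $l$. The estimator is

$$\hat f=\sum_{2^l\le K_*}\Big(1-\frac{2\sqrt{v_l}}{\|Y_l\|}\Big)_+Y_l,\qquad v_l=\frac{C_1\sigma^2\,2^le^{D4^l/n}}{mn}. \tag{7}$$

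It does not depend on $\alpha$ or $M$.

**The projection estimator.** The second estimator learns a small subspace from half of the traces and projects onto it an estimate made from the other half. Given $L\ge1$, put

$$K=\sqrt{nL},\qquad q=\lfloor n/L\rfloor,\qquad J=\lceil\sqrt L\rceil,\qquad \omega_b=K(b/J)^2 .$$

Index the unitary discrete Fourier transform on $\mathbb R^q$ by the frequencies $\omega\in(2\pi n/q)\mathbb Z\cap(-\pi n,\pi n]$. The cyclic shift $\Theta$ then acts as multiplication by $e^{i\omega/n}$. For $0\le b<J$, let $E_b$ be the space of real vectors with frequencies in $\omega_b\le|\omega|<\omega_{b+1}$. Let $E_J$ correspond to $|\omega|\ge K$, and let $\Pi_b$ be the projection onto $E_b$. Denote by $\mathcal A$ the two-dimensional space of affine sequences, and by $\Gamma$ the set of integer multiples of $\lceil n/K\rceil$.

For each $u=0,q,2q,\dots$ with $u<n$, take the segments $(y_{j,u+k})_{k=1}^q$ of the first $m'=\lfloor m/2\rfloor$ traces.

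1. For each $b<J$, form the matrix whose columns are the projections of these segments onto $E_b$. Let $\hat V_b\subset E_b$ be spanned by its six leading left singular vectors.
2. Set $\hat V=\hat V_0\oplus\dots\oplus\hat V_{J-1}\oplus\Pi_J\mathcal A$, and
$$U_u=\sum_{\nu\in\Gamma,\ |\nu|\le\sqrt n\log n}\Theta^{-\nu}(\hat V+\mathcal A).$$
3. Identify $v\in U_u$ with the step function equal to $v_k$ on $((u+k-1)/n,(u+k)/n]$.

Let $U\subset L^2(\mathbb R)$ be the sum of the spaces $U_u$. Its dimension is at most $CL^2\log n$. The estimator $\hat f_L$ is the orthogonal projection of $T_K\bar y$ onto $U$, with $\bar y$ now computed from the remaining $m-m'$ traces.

The main result is the following.

**Theorem 1** *Let $\alpha>0$ and $0<M<\infty$. For the designs of Section 2 and all $m$ satisfying (4),*

$$c\,\rho(m,n)\le R(m,n)\le C\rho(m,n),$$

*where $\rho$ is given by (2).*

The lower bound applies to all estimators, including those that align the traces or use their higher moments. The upper bound comes from the next two theorems.

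**Theorem 2** *Let $\ell_1=\log(e+\min\{m,\mu\})$. Under the assumptions of Theorem 1, for every $0<\alpha\le r$ the estimator (7) satisfies*

$$\sup_{f\in\Lambda_0^\alpha(M)}\mathbb E\|\hat f-f\|^2\le C\big\{(mn)^{-2\alpha/(2\alpha+1)}+(n\ell_1)^{-\alpha}\big\}.$$

Thus (7) is adaptively minimax for all $m$ in (4) when $\alpha\le1/2$ or $1<\alpha\le r$. For $1/2<\alpha\le1$ it is minimax when $m=O(n^{\alpha-1/2})$, and when $m\ge n^{\alpha-1/2+\epsilon}$ for a fixed $\epsilon>0$. In between, its bound is within a factor $(\log n)^\alpha$ of the minimax rate. The projection estimator closes this gap.

**Theorem 3** *Let $1/2<\alpha\le1$, $n^{\alpha-1/2}\le m\le n$, and $1\le L\le(\log m)/(2D)$. For the designs of Section 2,*

$$\sup_{f\in\Lambda_0^\alpha(M)}\mathbb E\|\hat f_L-f\|^2\le C\Big\{(nL)^{-\alpha}+\frac{\sqrt{nL}}{mn}+\frac{L}{n^{3/4}m^{1/2}}\Big\}.$$

The first two terms are the usual squared bias and variance at frequency $\sqrt{nL}$. The third matters only at $\alpha=1$. By Theorem 1 it cannot be removed there: for Lipschitz functions and $\sqrt n\le m\le\sqrt n\log^4n$, the minimax rate is $m^{-1/4}n^{-7/8}$.

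Theorem 1 gives necessary and sufficient conditions for the order of the responses to be enough.

**Corollary 1** *Let $m=m_n$ satisfy (4). For the designs of Section 2, the classical rate $R(m,n)=O\big((mn)^{-2\alpha/(2\alpha+1)}\big)$ never holds if $\alpha<1/2$. For $\alpha\ge1/2$ it holds if and only if*

$$m=\begin{cases}O(1), & \alpha=1/2,\\ O\big(n^{\alpha-1/2}(\log n)^{\alpha+1/2}\big), & 1/2<\alpha<1,\\ O(n^{\alpha-1/2}), & \alpha\ge1.\end{cases}$$

The results carry over from random processes to independent sample points.

**Corollary 2** *Theorem 1 and Corollary 1 remain true if each trace consists of the responses at $n$ independent uniform points of $[0,1]$, listed in increasing order of those points.*

This covers regression on ranks within groups. Suppose group $j$ has covariates $X_{jk}$ from an unknown continuous distribution $F_j$, and responses with mean $f(F_j(X_{jk}))$. If only the ranks within each group are kept, the data are exactly those of Corollary 2.

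Some limits should be noted. The upper bounds use the interarrival law and the vanishing of $f$ at the endpoints. The lower bounds hold without the latter restriction, since enlarging the class can only increase the risk. The optimal $L$ in Theorem 3 depends on $\alpha$. No claim is made for $m$ beyond (4).

## 4 Proofs

### 4.1 Preliminaries

The first lemma shows that (6) is nearly unbiased for $F$. Its proof is a contour argument of the kind used for renewal measures by Stone (1965).

**Lemma 1** *There is $t_0>0$ such that for $f\in\Lambda_0^\alpha(M)$ and real $|t|\le t_0$,*

$$\Big|\frac{\vartheta'(t)}{n}\sum_{k=1}^{2n}\varphi(t)^{-k}\,\mathbb Ef(S_k)-F(nt)\Big|\le Cn^{-1-\alpha}.$$

**Proof:** The function $\varphi$ is analytic near the strip $|\operatorname{Im}\zeta|\le\gamma/2$ and tends to zero uniformly in it as $|\operatorname{Re}\zeta|\to\infty$. Also $\varphi'(0)=i$, and $|\varphi|<1$ on $\mathbb R\setminus\{0\}$. Hence, for some $0<\beta\le\gamma/2$, the only root of $\varphi(\zeta)=1$ in $|\operatorname{Im}\zeta|\le\beta$ is the simple root at zero.

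By Rouché's theorem, $t_0$ can be chosen so that the following hold for $|t|\le t_0$. The only root of $\varphi(\zeta)=\varphi(t)$ in this strip is the simple root $\zeta=t$. On the two boundary lines, $|\varphi(\zeta)-\varphi(t)|\ge c$. Finally, $|\varphi(t)|>\mathbb Ee^{-\beta\xi}$.

Let $g(y)=f(y/n)$, whose Fourier transform $G(\zeta)=nF(n\zeta)$ is entire. Parseval's identity and summation of a geometric series give

$$\sum_{k\ge1}\varphi(t)^{-k}\,\mathbb Ef(S_k)=\frac1{2\pi}\int_{\operatorname{Im}\zeta=\beta}\frac{G(\zeta)\varphi(\zeta)}{\varphi(t)-\varphi(\zeta)}\,d\zeta .$$

Move the line of integration to $\operatorname{Im}\zeta=-\beta$. The pole contributes $iG(t)\varphi(t)/\varphi'(t)=G(t)/\vartheta'(t)$. By the Cauchy–Schwarz inequality and Plancherel's theorem, the new integral is at most

$$C\|g(y)e^{-\beta y}\|\;\|p(y)e^{\beta y}\|\le Cn^{-\alpha}.$$

Here (5) bounds the first factor, and the second is finite because $p$ is bounded and $2\beta\le\gamma$.

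For $k>2n$, (3) gives $|\mathbb Ef(S_k)|\le Ce^{-ck}$. After $t_0$ is decreased if necessary, these terms contribute at most $Ce^{-cn}$. ∎

Decrease $t_0$ further so that $|\vartheta|\le1$, $|\vartheta'|\le2$, $\operatorname{Re}\vartheta'\ge1/2$ and $0\le\operatorname{Im}\vartheta(t)\le Ct^2$ on $[-t_0,t_0]$.

**Lemma 2** *There are $C_1,D\ge1$, depending only on the law of $\xi$, such that for $1\le K\le t_0n$,*

$$\|T_K\|_{\rm op}^2\le C_1n^{-1}e^{DK^2/n},\qquad \|T_K\|_{\rm HS}^2\le C_1Kn^{-1}e^{DK^2/n}.$$

*Moreover, $T_K\bar y=f_K+Z+\Delta$, where $Z=\sigma m^{-1/2}T_K\varepsilon$ for a standard normal vector $\varepsilon$, and*

$$\mathbb E\|\Delta\|^2\le Ce^{DK^2/n}m^{-1}n^{-(\alpha\wedge1)}+Cn^{-1-2\alpha}. \tag{8}$$

**Proof:** For $|t|\le K/n$ we have $\operatorname{Im}\vartheta(t)\le\eta:=CK^2/n^2$. So $|e^{-ik\vartheta(t)}|\le e^{2n\eta}$ for $k\le 2n$, which gives the Hilbert–Schmidt bound.

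For the operator norm, put $Q(z)=\sum_ky_ke^{-ikz}$. Then

$$\|T_Ky\|^2\le\frac Cn\int_{|t|\le K/n}|Q(\vartheta(t))|^2dt .$$

By subharmonicity, $|Q(\vartheta(t))|^2$ is at most the average of $|Q|^2$ over the disc of radius $1/n$ about $\vartheta(t)$. Since $\operatorname{Re}\vartheta'\ge1/2$, a given point lies in these discs for a set of $t$ of measure at most $4/n$. All the discs lie in the rectangle $|\operatorname{Re}z|\le\pi$, $-1/n\le\operatorname{Im}z\le\eta+1/n$. Parseval's identity on each horizontal line now gives

$$\int_{|t|\le K/n}|Q(\vartheta(t))|^2dt\le Cn(\eta+2/n)e^{4n\eta}|y|^2\le Ce^{5n\eta}|y|^2 .$$

For the last claim, let $\bar a_k=m^{-1}\sum_jf(S_{jk})$, so that $\Delta=T_K\bar a-f_K$. By Lemma 1, $\|\mathbb E\Delta\|^2\le CKn^{-2-2\alpha}$. By (3) and (5), $\operatorname{var}f(S_k)\le Cn^{-(\alpha\wedge1)}$ for $k\le2n$. The operator norm bound then gives (8). ∎

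The next lemma is a standard type of bound for principal components. It is important that its last term does not contain a multiple of $m$.

**Lemma 3** *Let $Y=A+\sigma W$ be a $d\times m$ matrix, $d\ge6$, where $W$ has independent standard normal entries and is independent of $A$. Let $\hat P$ project onto the six leading left singular vectors of $Y$, and let $P$ be any fixed orthogonal projection of rank six. Then*

$$\mathbb E\|(I-\hat P)A\|_{\rm HS}^2\le3\,\mathbb E\|(I-P)A\|_{\rm HS}^2+C\sigma^2(d+\sqrt{dm}).$$

**Proof:** Put $e_1=\|(I-\hat P)A\|_{\rm HS}$ and $e_0=\|(I-P)A\|_{\rm HS}$. Expanding $\|\hat PY\|_{\rm HS}^2\ge\|PY\|_{\rm HS}^2$ and using $\operatorname{tr}(\hat P-P)=0$,

$$e_1^2\le e_0^2+2\sigma\langle(\hat P-P)A,W\rangle+\sigma^2\operatorname{tr}\{(\hat P-P)(WW'-mI)\}.$$

Let $\Pi$ project onto the row space of $A$, which has dimension at most $d$. The matrix $(\hat P-P)A$ has rank at most 12 and Hilbert–Schmidt norm at most $e_0+e_1$. Its rows lie in that row space. The middle term is therefore at most

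$$2\sigma\sqrt{12}\,(e_0+e_1)\|W\Pi\|_{\rm op}\le\tfrac12(e_0^2+e_1^2)+48\sigma^2\|W\Pi\|_{\rm op}^2 .$$

The last term is at most $12\sigma^2\|WW'-mI\|_{\rm op}$. The result follows from the Gaussian matrix bounds $\mathbb E\|W\Pi\|_{\rm op}^2\le Cd$ and $\mathbb E\|WW'-mI\|_{\rm op}\le C(d+\sqrt{dm})$; see Vershynin (2018), Chapter 4. ∎

### 4.2 Theorem 2

By (4), $K_*\le t_0n$. Write $Y_l=f^{[l]}+Z_l+\Delta_l$ for the components in block $l$ of the decomposition in Lemma 2.

The shrinkage rule in (7) is 1-Lipschitz. It sends the ball of radius $2\sqrt{v_l}$ to zero, and it moves no point by more than that radius. Split $Z_l$ into its projection onto this ball and a remainder. The error in block $l$ is then seen to be at most

$$2\min\{\|f^{[l]}\|,2\sqrt{v_l}\}+(\|Z_l\|-2\sqrt{v_l})_++\|\Delta_l\| .$$

By Lemma 2 with $K=2^l$, we have $\mathbb E\|Z_l\|^2\le v_l$, and $\|Z_l\|$ is a Lipschitz function of $\varepsilon$ with squared constant at most $2^{-l}v_l$. Gaussian concentration gives

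$$\mathbb E(\|Z_l\|-2\sqrt{v_l})_+^2\le2\cdot2^{-l}v_l\exp(-2^{l-1}).$$

Since $e^{DK_*^2/n}=(em)^{1/(2r+1)}$, the sum of these terms and of the $\mathbb E\|\Delta_l\|^2$ is at most

$$Cm^{-2r/(2r+1)}n^{-(\alpha\wedge1)}+Cn^{-1-2\alpha}.$$

The second term is at most $CK_*^{-2\alpha}$, and so is the first when $\alpha\le1$. When $1<\alpha\le r$, the first is at most $C(mn)^{-2\alpha/(2\alpha+1)}$. Summing over the blocks and using (5), for every $1\le K\le K_*$,

$$\mathbb E\|\hat f-f\|^2\le C\Big\{K^{-2\alpha}+\frac{Ke^{DK^2/n}}{mn}+(mn)^{-2\alpha/(2\alpha+1)}\Big\}.$$

If $\mu\le1$, then $(mn)^{1/(2\alpha+1)}\le\sqrt n\le CK_*$. Taking $K=\min\{(mn)^{1/(2\alpha+1)},K_*\}$ gives the classical rate.

If $\mu>1$, take $K^2=n\ell_1/\{2(2r+1)D\}$, which is at most $K_*^2$. Then $e^{DK^2/n}\le C\mu^{1/2}$. Since $\sqrt n/(mn)=n^{-\alpha}/\mu$, the middle term is at most $Cn^{-\alpha}(\ell_1/\mu)^{1/2}$. This is at most $C(n\ell_1)^{-\alpha}$, because $\ell_1\le\log(e+\mu)$. ∎

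### 4.3 Theorem 3

The idea is that on one segment, every trace is close to a shift of the same vector. Within each band $E_b$, these shifts nearly lie in a space of bounded dimension. Note that $L\le\log n$.

Fix $u$. Let $A$ be the affine function that agrees with $f$ at $u/n$ and $(u+q)/n$. Let $w$ equal $f-A$ between these points, extended periodically. Then $w$ is $\alpha$-Hölder with constant $4M$. Write $w$ also for the vector $(w((u+k)/n))_{k=1}^q$, and $\hat w$ for its discrete Fourier transform.

We have $|\Theta^\nu w-w|^2\le Cq(\nu/n)^{2\alpha}$ for $\nu\ge1$. The average of $|e^{i\omega\nu/n}-1|^2$ over $1\le\nu\le\lceil n/K\rceil$ is at least $c\min\{1,\omega^2/K^2\}$. Therefore

$$\sum_\omega\min\{1,\omega^2/K^2\}\,|\hat w(\omega)|^2\le CqK^{-2\alpha}. \tag{9}$$

*Each segment is nearly a shift.* Let $a_j=(f(S_{j,u+k}))_{k=1}^q$, and let $\nu_j$ be the point of $\Gamma$ nearest to $nS_{ju}-u$. By (3) and $q\le n^2/K^2$,

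$$\mathbb E\nu_j^4\le Cn^2,\qquad \mathbb E\{S_{j,u+k}-(u+k+\nu_j)/n\}^2\le CK^{-2}\quad(1\le k\le q).$$

The function $f-A-w$ vanishes on $[u/n,(u+q)/n]$. At distance $x$ from that interval it is at most $C(x^\alpha+Lx)$ in absolute value. At most $|\nu_j|$ of the points $(u+k+\nu_j)/n$ fall outside the interval, each within distance $|\nu_j|/n$. Hence

$$\mathbb E\operatorname{dist}(a_j-\Theta^{\nu_j}w,\mathcal A)^2\le CqK^{-2\alpha}+CL^2n^{1/2-\alpha}\le CqK^{-2\alpha}. \tag{10}$$

*The shifts have low rank in each band.* In band $b<J$, put $\delta=|\omega|-\omega_b$. The choice of $\omega_b$, with $K/J\le\sqrt n$, gives $\delta^2\le9n|\omega|/K$. Writing $\pm$ for the sign of $\omega$,

$$\big|e^{i\omega\nu/n}-e^{\pm i\omega_b\nu/n}(1\pm i\delta\nu/n)\big|^2\le(\delta\nu/n)^4\le C\,\frac{\nu^4}{n^2}\,\frac{\omega^2}{K^2}.$$

Whatever $\nu$ is, the approximating multiplier is a real linear combination of $1$, $\pm i$, $\delta$ and $\pm i\delta$. Apply these four multipliers to $\Pi_bw$ and adjoin $\Pi_b\mathcal A$. The result is contained in a nonrandom six-dimensional space $V_b\subset E_b$. Set $V=V_0\oplus\dots\oplus V_{J-1}\oplus\Pi_J\mathcal A$, which contains $\mathcal A$. Then (9) and (10) give

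$$\mathbb E\operatorname{dist}(a_j,V)^2\le CqK^{-2\alpha}.$$

*Learning the subspace.* For $b<J$, the dimension of $E_b$ lies between 6 and $d:=C\sqrt n/L$. Apply Lemma 3 in each band, sum over the bands, and use (10) again:

$$\mathbb E\,\frac1{m'}\sum_{j\le m'}\operatorname{dist}(\Theta^{\nu_j}w,\hat V+\mathcal A)^2\le C\Big\{qK^{-2\alpha}+J\Big(\frac dm+\sqrt{\frac dm}\Big)\Big\}. \tag{11}$$

If $|\nu_j|\le\sqrt n\log n$, the $j$th distance in (11) is at least $\operatorname{dist}(w,U_u)$. By the inequalities of Chebyshev and Hoeffding, this holds for at least half of the $j\le m'$, except on an event of probability $e^{-m'/8}$. On that event, use $|w|^2\le Cq$. Since $m\ge n^{\alpha-1/2}$, its contribution is negligible. Thus $\mathbb E\operatorname{dist}(w,U_u)^2$ satisfies the bound in (11).

The vector $(f((u+k)/n))_{k=1}^q$ differs from $w$ by an element of $\mathcal A\subset U_u$. There are at most $CL$ segments, and replacing $f$ by a step function costs $Cn^{-2\alpha}$. Therefore

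$$\mathbb E\operatorname{dist}(f,U)^2\le C\Big\{K^{-2\alpha}+\frac K{mn}+\frac L{n^{3/4}m^{1/2}}\Big\}. \tag{12}$$

*The projection.* The space $U$ is independent of the traces used to form $T_K\bar y$. By Lemma 2 and (5),

$$\mathbb E\|\hat f_L-f\|^2\le C\Big\{\mathbb E\operatorname{dist}(f,U)^2+K^{-2\alpha}+\frac{e^{DL}L^2\log n}{mn}+\frac{e^{DL}}{mn^\alpha}\Big\}.$$

Since $e^{DL}\le\sqrt m$, the last two terms are at most $Cn^{-\alpha}m^{-1/2}\log^3n\le CK^{-2\alpha}$. With (12), this proves the theorem. ∎

### 4.4 Theorem 1

**The upper bound.** Theorem 2 suffices in the following cases:

- $\alpha\le1/2$ or $\alpha>1$, where $\ell_1$ and $\ell$ have the same order;
- $1/2<\alpha\le1$ and $m\ge n$, where both have order $\log m$;
- $\mu\le1$, where the classical rate is at least $n^{-\alpha}$.

In the remaining case Theorem 3 applies, and its bound equals

$$Cn^{-\alpha}\big\{L^{-\alpha}+L^{1/2}\mu^{-1}+Ln^{(\alpha-1)/2}\mu^{-1/2}\big\}.$$

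Take $L=\min\{\mu^{2/(2\alpha+1)},(\log m)/(2D)\}$ if $\alpha<1$, and $L=\min\{\mu^{1/4},(\log m)/(2D)\}$ if $\alpha=1$. The bound is then at most $C(nL)^{-\alpha}\le C\rho(m,n)$.

**The lower bound.** The perturbations will be concentrated on $[0.15,0.35]$. Changes to the early interarrival times will be offset by changes to later ones, so that the length of the trace is unaffected.

Put $k_0=\lfloor n/10\rfloor$, $k_1=\lfloor2n/5\rfloor$ and $\mathcal I=\{k_0,\dots,k_1\}$. Fix a smooth function $0\le\chi\le1$ that equals one on $[0.15,0.35]$ and is supported in $[0.1,0.4]$.

Let $G$ be side information about the design of one trace. It may involve auxiliary randomness, but it is independent of the noise. Suppose that $G$ determines $S_{2k_1}$ and all $\xi_k$ with $k>2k_1$. For a function $g$, let $Q_g$ be the law of

$$\big(G,\ (g(S_k)+\sigma\varepsilon_k)_{k\in\mathcal I}\big).$$

**Lemma 4** *Suppose $|g|\le\eta$ outside $[0.15,0.35]$. A Markov kernel that does not depend on $g$ maps $Q_g$ to a law within total variation distance $C(e^{-cn}+\sqrt n\,\eta)$ of the law of a trace with $f=\chi g$.*

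**Proof:** By (3), the event

$$\{S_{k_0}<0.15,\quad S_{k_1}>0.35,\quad 2k_1\le N\le2n\}$$

fails with probability at most $Ce^{-cn}$. On this event $N$ is a function of $G$. Complete the trace by placing pure noise at the indices $k\le N$ outside $\mathcal I$. Given the design, each of the at most $2n$ resulting means differs from $f(S_k)$ by at most $\eta$. The two Gaussian laws are therefore within $\sqrt{2n}\,\eta/\sigma$ in total variation. ∎

The next lemma is the central step. For $\alpha<1$, the total signal-to-noise ratio of one trace in its construction can tend to infinity, so an expansion about pure noise is not suitable. Instead, the difference of two trace densities is written as a finite difference of high order.

**Lemma 5** *For every $\alpha>0$ and all $m$ satisfying (4), $R(m,n)\ge c\{n\log(em)\}^{-\alpha}$.*

**Proof:** Put

$$L=\lceil4\log(em)\rceil+10,\qquad h=c_2(nL)^{-1/2},\qquad a=c_1h^\alpha,\qquad \lambda=20\log n,$$

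with $c_1$ and $c_2$ small.

*The two functions.* Define

$$w(x)=\exp\{-e^{\lambda(x-0.3)}-e^{\lambda(0.2-x)}\},\qquad g(x)=a\,w(x)\cos(\pi x/h).$$

Then $w\ge e^{-2}$ on $[0.2,0.3]$, and $w\le e^{-n}$ outside $[0.15,0.35]$. The function $w$ is entire. On the strip $|\operatorname{Im}z|\le1/\lambda$ both inner exponentials have positive real part, so $|w|\le1$ there. Cauchy's estimates give $|w^{(k)}|\le k!\lambda^k$ on $\mathbb R$, and

$$|\operatorname{Im}w(z)|\le2\lambda|\operatorname{Im}z|\qquad\text{for }|\operatorname{Im}z|\le1/(2\lambda). \tag{13}$$

Since $\lambda\le1/h$, the functions $\pm\chi g$ belong to $\Lambda_0^\alpha(M)$ for small $c_1$. Also $\|\chi g\|^2\ge ca^2$.

*A binomial shift hidden in the design.* Choose $8L$ disjoint groups of $d=\lfloor k_0/(8L)\rfloor$ interarrival times among $\xi_1,\dots,\xi_{k_0}$. Choose $8L$ more groups of the same size among $\xi_{k_1+1},\dots,\xi_{k_1+k_0}$. Pair the groups, and let $X_l\in\mathbb R^2$ consist of the two sums in pair $l$. Let $\pi_d$ be the density of $X_l$, and put $v=(nh,-nh)$.

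By (4), $d\to\infty$ uniformly in $m$, and $nh\le15c_2\sqrt d$. The density of a standardized sum of independent copies of $\xi$ converges in $L^1$ to the normal density (Prokhorov (1952)). So for small $c_2$, the function $\pi_*(x)=\min\{\pi_d(x),\pi_d(x+v)\}$ has integral at least $1/2$. Since

$$\pi_d(x)\ge\tfrac12\pi_*(x)+\tfrac12\pi_*(x-v),$$

the sums can be constructed, independently for different $l$, as

$$X_l=V_l+\beta_l\epsilon_lv.$$

Here $\beta_l\in\{0,1\}$ has $\mathbb P(\beta_l=1)=\int\pi_*\ge1/2$, and $\epsilon_l$ is uniform on $\{0,1\}$ and independent of $(V_l,\beta_l)$. The individual times in each group are then drawn from their conditional law given their sum.

Let $G$ consist of all $(V_l,\beta_l)$ and all interarrival times outside the groups. The coordinates of $v$ add to zero, so $G$ determines $S_{2k_1}$. Put $L'=\sum\beta_l$ and $Z=\sum\beta_l\epsilon_l$. Given $G$, the variable $Z$ is binomial $(L',1/2)$, and

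$$S_k=x_k+hZ,\qquad k\in\mathcal I,$$

where the $x_k$ are functions of $G$. By Hoeffding's inequality, $\mathbb P(L'<L)\le2^{-L}$.

*A finite difference.* Condition on $G$ with $L'\ge L$. Define the vector $b(z)$ by $b_k(z)=a\,w(x_k+z)\cos(\pi x_k/h)$ for $k\in\mathcal I$. A shift by $h$ changes the sign of the cosine, so

$$(g(S_k))_{k\in\mathcal I}=(-1)^Zb(hZ).$$

Let $H_\pm(z)$ be the normal density with mean $\pm b(z)$ and covariance $\sigma^2I$, and put $H=H_+-H_-$. The conditional densities of the responses under $g$ and $-g$ differ by

$$2^{-L'}\sum_{k=0}^{L'}\binom{L'}k(-1)^kH(hk). \tag{14}$$

The sum is a finite difference of order $L'$ with step $h$. Its $L^1$ norm is at most $h^{L'}\sup_{z\in\mathbb R}\|H^{(L')}(z)\|_1$.

The densities extend analytically to complex $z$, and direct integration gives

$$\|H_\pm(z)\|_1=\exp\{|\operatorname{Im}b(z)|^2/(2\sigma^2)\}.$$

Apply Cauchy's formula on circles of radius $hL'$. By (4), this radius satisfies

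$$hL'\le8c_2\sqrt{L/n}\le1/(2\lambda)$$

when $c_2$ is small. On these circles, (13) gives

$$|\operatorname{Im}b(z)|^2\le n(2a\lambda hL')^2\le Ca^2\lambda^2L .$$

Now $a\lambda\le Cn^{-\alpha/2}\log n\to0$. The $L^1$ norm of (14) is therefore at most

$$2^{-L'}\,h^{L'}\,\frac{L'!}{(hL')^{L'}}\cdot2e^{Ca^2\lambda^2L}\le2\cdot2^{-L/2}.$$

It follows that $Q_g$ and $Q_{-g}$ are within $2^{-L}+2^{-L/2}$ in total variation. By Lemma 4, the laws of all $m$ traces under $\chi g$ and $-\chi g$ are within

$$m\big(2^{-L}+2^{-L/2}+Ce^{-cn}\big)\le1/2 .$$

Le Cam's two-point inequality (Tsybakov (2009), Chapter 2) gives $R(m,n)\ge ca^2$, as required. ∎

The remaining bounds require many hypotheses.

**Lemma 6** *(a) For every $\alpha>0$, $R(m,n)\ge c(mn)^{-2\alpha/(2\alpha+1)}$.*

*(b) Let $\alpha\ge1$ and $m\le n^{2\alpha}$. There is $c_0>0$ such that $R(m,n)\ge c(nL)^{-\alpha}$ whenever*

$$1\le L\le\log^2n,\qquad \mu\le e^{c_0L},\qquad \mu n^{1-\alpha}\le L^{2\alpha+2}.$$

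**Proof:** Let $\psi$ be a Meyer wavelet (Meyer (1990)). It is a real Schwartz function with orthonormal integer translates, and its Fourier transform $\hat\psi$ is supported on $2\pi/3\le|u|\le8\pi/3$. For large $K$, let $\mathcal P=\mathbb Z\cap[0.2K,0.3K]$, and put

$$\psi_p(x)=\psi(Kx-p),\qquad g_\theta=a\sum_{p\in\mathcal P}\theta_p\psi_p,\qquad a=c_1K^{-\alpha}.$$

The $\theta_p$ are independent uniform signs. Then $|g_\theta|\le Ca$, and $f_\theta=\chi g_\theta$ belongs to $\Lambda_0^\alpha(M)$ for small $c_1$. Both $\|f_\theta-g_\theta\|$ and the supremum of $|g_\theta|$ outside $[0.15,0.35]$ are smaller than any power of $1/K$.

An estimator $\hat f$ gives estimated signs $\operatorname{sgn}\langle\hat f,\psi_p\rangle$. By orthogonality, each wrong sign contributes at least $a^2/K$ to $\|\hat f-g_\theta\|^2$. Suppose the mutual information between $\theta$ and the data is at most $|\mathcal P|/8$. Since the signs are independent, the informations about the individual signs sum to at most this amount. Fano's inequality for each sign, with concavity of the entropy, then shows that the expected fraction of wrong signs is at least $1/4$. Hence $R(m,n)\ge ca^2$. The same conclusion follows if the information bound holds in an experiment from which the data can be simulated with total variation error $o(1)$.

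For (a), reveal all the locations. The information is at most $Cmna^2$. With $K=(mn)^{1/(2\alpha+1)}$ this equals $Cc_1^2K$, which is small enough for small $c_1$.

For (b), take $K=\sqrt{nL}$. Let $G$ consist of the unordered pairs $\{\xi_k,\xi_{k_1+k}\}$ for $k\le k_1$, together with the $\xi_k$ for $k>2k_1$. By Lemma 4 and $m\le n^{2\alpha}$, it is enough to bound the information in $m$ draws from $Q_{g_\theta}$. This is at most $m$ times the average over $\theta$ of the chi-squared divergence of $Q_{g_\theta}$ from $Q_0$. A Gaussian integral shows that this average is

$$\mathbb Ee^W-1,\qquad W=\sigma^{-2}\sum_{k\in\mathcal I}g_\theta(S_k)g_\theta(S_k'),$$

where $S$ and $S'$ are conditionally independent copies of the design given $G$. Since $\alpha\ge1$, we have $|W|\le Cna^2\le1$ for small $c_1$. The information is thus at most $m(\mathbb EW+\mathbb EW^2)$.

Given $G$, the times $\xi_1,\dots,\xi_{k_1}$ are independent, and each is uniform on its pair. For $k\le k'$ in $\mathcal I$, it follows that

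$$\mathbb E\Big|\mathbb E\big[e^{i\omega S_k+i\omega'S_{k'}}\mid G\big]\Big|^2=\varrho\Big(\frac{\omega+\omega'}n\Big)^{k}\varrho\Big(\frac{\omega'}n\Big)^{k'-k}, \tag{15}$$

where $\varrho(t)=(1+|\varphi(t)|^2)/2$. Note that $\varrho(t)\le e^{-ct^2}$ for $|t|\le1$.

*First moment.* We have

$$\mathbb E[\psi_p(S_k)\mid G]=\frac1{2\pi}\int\hat\psi(u)\,\mathbb E[e^{iKuS_k}\mid G]\,e^{-iup}\,du .$$

The support of $\hat\psi$ is covered by three intervals of length $2\pi$. Apply Bessel's inequality on each, and use (15) with $\omega'=0$. Since $k\ge k_0$ and $|u|\ge2\pi/3$,

$$\mathbb EW=\frac{a^2}{\sigma^2}\sum_{k\in\mathcal I}\mathbb E\sum_p\mathbb E[\psi_p(S_k)\mid G]^2\le Cna^2e^{-c_0L}. \tag{16}$$

*Second moment.* We have

$$\mathbb EW^2=\sigma^{-4}\sum_{k,k'\in\mathcal I}\mathbb E\Big(\mathbb E[g_\theta(S_k)g_\theta(S_{k'})\mid G,\theta]\Big)^2 .$$

Fix $k\le k'$, and put $c_{pp'}=\mathbb E[\psi_p(S_k)\psi_{p'}(S_{k'})\mid G]$. Averaging over $\theta$ bounds the corresponding summand by

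$$a^4\,\mathbb E\Big\{2\sum_{p,p'}c_{pp'}^2+\Big(\sum_pc_{pp}\Big)^2\Big\}.$$

Bessel's inequality in two variables and (15) give

$$\mathbb E\sum_{p,p'}c_{pp'}^2\le Ce^{-cL(k'-k)/n}\iint|\hat\psi(u)\hat\psi(u')|^2e^{-cL(u+u')^2}du\,du'\le CL^{-1/2}e^{-cL(k'-k)/n}.$$

The sum of this over $k$ and $k'$ is at most $Cn^2L^{-3/2}$.

For the diagonal terms, use $\sum_p|\psi_p(x)\psi_p(y)|\le C(1+K|x-y|)^{-2}$. By Jensen's inequality and (3),

$$\mathbb E\Big(\sum_pc_{pp}\Big)^2\le C\,\mathbb E(1+KS_{k'-k})^{-4}\le C\Big(1+\frac{K(k'-k)}{2n}\Big)^{-4}+Ce^{-c(k'-k)}.$$

The sum of this over $k$ and $k'$ is at most $Cn^2/K\le Cn^2L^{-3/2}$. Hence

$$\mathbb EW^2\le C(na^2)^2L^{-3/2}. \tag{17}$$

Substitute $m=\mu n^{\alpha-1/2}$ and $a^2=c_1^2(nL)^{-\alpha}$ in (16) and (17). The information is at most

$$Cc_1^2K\big\{\mu e^{-c_0L}+\mu n^{1-\alpha}L^{-2\alpha-2}\big\}\le2Cc_1^2K .$$

This is at most $|\mathcal P|/8$ for small $c_1$, which proves (b). ∎

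It remains to combine the bounds. Lemma 6(a) gives the first term of (2). For $\alpha<1$, Lemma 5 gives the second.

Let $\alpha>1$. If $\mu\le n^{\alpha-1}$, apply Lemma 6(b) with $L=\max\{1,1/c_0\}\log(e+\mu)$. If $\mu>n^{\alpha-1}$, then $\log(em)\le C\log(e+\mu)$, and Lemma 5 suffices.

Let $\alpha=1$. If $\mu\le\log^4n$, apply Lemma 6(b) with $L=\max\{1,4/c_0\}(1+\mu^{1/4})$. The larger of this bound and that of Lemma 5 has order $(n\ell)^{-1}$. If $\mu>\log^4n$, then $\log(em)\le C\mu^{1/4}$, and Lemma 5 again suffices. This completes the proof of Theorem 1. ∎

### 4.5 The corollaries

Since $(mn)^{-2\alpha/(2\alpha+1)}=n^{-\alpha}\mu^{-2\alpha/(2\alpha+1)}$, Theorem 1 gives the classical rate if and only if $\mu=O(\ell^{\alpha+1/2})$. For $\alpha\ge1$, this means that $\mu$ is bounded. For $\alpha<1$, it means that

$$m/\{\log(em)\}^{\alpha+1/2}=O(n^{\alpha-1/2}).$$

This is impossible for $\alpha<1/2$, and it is equivalent to the stated conditions for $1/2\le\alpha<1$. Corollary 1 follows.

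For Corollary 2, take a trace with $n$ uniform points and draw an independent Poisson variable $N$ with mean $\lfloor n/2\rfloor$. Keep a uniformly chosen subsequence of length $\min\{N,n\}$. Except on an event of probability $Ce^{-cn}$, this produces a trace from the Poisson design of rate $\lfloor n/2\rfloor$. In the other direction, a random subsequence of length $n$ from a Poisson trace of rate $2n$ is a uniform trace, with an exceptional event of the same order.

Estimators may be projected onto an $L^2$ ball containing $\Lambda_0^\alpha(M)$, so the loss may be taken to be bounded. The minimax risk for the uniform design therefore lies between $R(m,2n)-Cme^{-cn}$ and $R(m,\lfloor n/2\rfloor)+Cme^{-cn}$, where $R$ refers to exponential interarrival times. By (4), $me^{-cn}=o(\rho(m,n))$. Changing $n$ by a bounded factor changes $\rho$ by a bounded factor, and it preserves (4) after a change of $B$. The result now follows from Theorem 1. ∎

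## References

Abbe, E., Bendory, T., Leeb, W., Pereira, J., Sharon, N. and Singer, A. (2019). Multireference alignment is easier with an aperiodic translation distribution. *IEEE Trans. Inform. Theory* **65** 3565–3584.

Bandeira, A., Niles-Weed, J. and Rigollet, P. (2020). Optimal rates of estimation for multi-reference alignment. *Math. Stat. Learn.* **2** 25–75.

Bigot, J. and Gadat, S. (2010). A deconvolution approach to estimation of a common shape in a shifted curves model. *Ann. Statist.* **38** 2422–2464.

Bigot, J. and Gendre, X. (2013). Minimax properties of Fréchet means of discretely sampled curves. *Ann. Statist.* **41** 923–956.

Cai, T. and Brown, L. (1999). Wavelet estimation for samples with random uniform design. *Statist. Probab. Lett.* **42** 313–321.

Cai, T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Ann. Statist.* **39** 2330–2355.

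Chicken, E. (2003). Block thresholding and wavelet estimation for nonequispaced samples. *J. Stat. Plan. Inference* **116** 113–129.

Chicken, E. (n.d.). Nonparametric regression on random processes and designs. Manuscript, Florida State University.

De, A., O'Donnell, R. and Servedio, R. (2019). Optimal mean-based algorithms for trace reconstruction. *Ann. Appl. Probab.* **29** 851–874.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19** 1257–1272.

Johnstone, I., Kerkyacharian, G., Picard, D. and Raimondo, M. (2004). Wavelet deconvolution in a periodic setting. *J. Roy. Statist. Soc. Ser. B* **66** 547–573.

Kumar, A. (2015). Bandlimited spatial field sampling with mobile sensors in the absence of location information. arXiv:1509.03966.

Meyer, Y. (1990). *Ondelettes et Opérateurs: I. Ondelettes.* Hermann, Paris.

Mineka, J. (1973). A criterion for tail events for sums of independent random variables. *Z. Wahrsch. Verw. Gebiete* **25** 163–170.

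Nazarov, F. and Peres, Y. (2017). Trace reconstruction with $\exp(O(n^{1/3}))$ samples. In *Proc. 49th ACM Symposium on Theory of Computing* 1042–1046.

Prokhorov, Yu. V. (1952). A local theorem for densities. *Dokl. Akad. Nauk SSSR* **83** 797–800.

Rivkin, J., Valiant, G. and Valiant, P. (2025). A generalized trace reconstruction problem: Recovering a string of probabilities. In *Proc. 57th ACM Symposium on Theory of Computing*.

Stone, C. (1965). On moment generating functions and renewal theory. *Ann. Math. Statist.* **36** 1298–1301.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press, Cambridge.
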